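# Packing Steiner Forests: 2k versus k Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Steiner Forest Packing problem we are given an undirected multigraph $G$ with disjoint groups of vertices, and we ask for as many edge-disjoint forests as possible, each connecting every group. Lau gave a constant factor approximation algorithm for this problem, and we study how small the constant can be. The main result is that for every fixed $k$ it is NP-hard to distinguish instances with $2k$ such forests from instances with at most $k$, even if every group is a pair. Moreover, unless P = NP, no polynomial time algorithm achieves a ratio below 2, even with an additive error of $O(|V(G)|^\theta)$ for a fixed $\theta<1/2$. A constructive proof of the forest version of Kriesell's conjecture would match both bounds. We close with some remarks on the upper bound and a question.

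## 1 Introduction

Let $G$ be an undirected multigraph and let $\mathcal S$ be a family of disjoint sets of vertices, called *groups*. An *$\mathcal S$-forest* is a forest in $G$ in which each group lies within one component. The Steiner Forest Packing problem asks for the maximum number $\nu=\nu(G,\mathcal S)$ of edge-disjoint $\mathcal S$-forests. The case of one group is the Steiner Tree Packing problem. A group is *$k$-edge-connected* if any two of its vertices are joined by $k$ edge-disjoint paths, and this must hold for every group if $\nu\ge k$. Kriesell [17] conjectured an approximate converse for one group. Its extension to forests reads as follows (see [23]).

**Kriesell's conjecture for forests:** If every group is $2k$-edge-connected in $G$, then $\nu\ge k$.

Chekuri and Shepherd [6] proved this for Eulerian graphs. Building on his work on trees [20], Lau [19] showed that connectivity $Qk$ suffices in all graphs for a constant $Q$, and so obtained the first constant factor approximation algorithm. Zeng [23] recently found a gap in the proof of the value $Q=30$ in Lau's thesis, and gave a proof for $Q=32$. For one group, connectivity $5k+4$ suffices [9].

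The constant 2 in the conjecture cannot be lowered. This only limits algorithms that are analysed against the connectivity, and a better upper bound on $\nu$ might give a better ratio. For the Minimum Steiner Forest problem the factor 2 has indeed been beaten [2, 14], and by the duality argument of [15] this carries over to *fractional* packings of forests.

The lower bounds known to us all come from Steiner Tree Packing. It is NP-hard to decide whether two edge-disjoint Steiner trees exist [16], even in planar graphs [1]. This excludes a ratio below 2 when $\nu=2$, but it does not exclude an algorithm that always finds $\nu-1$ trees. The problem is also APX-hard with four terminals [7]. Finally, Aazami, Cheriyan and Jampani [1] showed that the natural linear program for packing Steiner trees in planar graphs has integrality ratio approaching 2.

We show that for forests the factor 2 is a computational barrier at every scale.

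**Theorem 1.** *For every fixed integer $k\ge1$, it is NP-hard to distinguish instances with $\nu=2k$ from instances with $\nu\le k$. This holds even if $G$ is simple, every group is a $2k$-edge-connected pair of vertices of degree $2k$, and all other vertices have degree at most 3.*

**Theorem 2.** *Let $1\le\rho<2$ and $0\le\theta<1/2$ be constants. Unless P = NP, no polynomial time algorithm always finds at least $\nu/\rho-O(|V(G)|^\theta)$ edge-disjoint $\mathcal S$-forests.*

**Remark:** A polynomial time version of the conjecture would find $k$ forests whenever $\nu=2k$. By Theorem 1, finding one more is NP-hard for every $k$.

Theorem 1 also limits approximate min-max relations of any kind. Suppose an upper bound on $\nu$ has polynomially checkable certificates and is always at most $\rho\nu+O(1)$, where $\rho<2$. For large $k$ it certifies $\nu<2k$ whenever $\nu\le k$, and so NP = coNP.

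Our instances have many groups and are not Eulerian. We claim nothing for Steiner Tree Packing or for Eulerian graphs.

## 2 Preliminaries

Section 2.1 introduces the objects used in the reduction, Section 2.2 states the known results that we need, and Section 2.3 outlines the proof.

### 2.1 Basic definitions

We write $[p]=\{1,\dots,p\}$. The vertices in the groups are the *terminals*, and $T$ is the set of terminals. Loops and pairs of parallel edges count as cycles of length 1 and 2. All reductions are deterministic.

**Selection systems:** A *selection system* $\Pi$ has $n$ *items*, each with its own $q$ *options*, and a set of *conflicts*. A conflict is a pair of options of different items. The *item graph* $M$ is the multigraph on the items with one edge for each conflict.

A *selection* is a set of options containing at most one option of each item. It *spans* a conflict if it contains both of its options. We call $\Pi$

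- *solvable* if some selection of size $n$ spans no conflict;
- *$(\varepsilon,d)$-blocked* if every selection of size at least $\varepsilon n$ spans more than $dn$ conflicts.

**Walls:** The *wall* with $p$ columns and $w$ rows has vertices $u_{x,y},v_{x,y}$ for $x\in[p]$ and $y\in[w]$. Its edges are
$$u_{x,y}v_{x,y},\qquad v_{x,y}u_{x+1,y}\ \ (x<p),\qquad v_{x,y}u_{x,y+1}\ \ (y<w).$$
This is the planar grid with each vertex split in two, as in [13]. *Row* $y$ is the path $u_{1,y}v_{1,y}\cdots u_{p,y}v_{p,y}$, and *column* $x$ is the path $u_{x,1}v_{x,1}\cdots u_{x,w}v_{x,w}$.

The west, east, south and north *ports* are the vertices $u_{1,y}$, $v_{p,y}$, $u_{x,1}$ and $v_{x,w}$, respectively. The wall can be drawn in a rectangle, together with an extra edge from every port to the corresponding side, without crossings. Even with these extra edges, all degrees are at most 3.

### 2.2 Basic tools

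An instance of Label Cover is a bipartite graph $H$ with a map $\pi_e:[q]\to[q]$ for each edge $e$. A labelling $\ell:V(H)\to[q]$ *satisfies* an edge $e$ with left end $u$ and right end $v$ if $\pi_e(\ell(u))=\ell(v)$. The next theorem follows from the PCP theorem and parallel repetition; see [11] for the bounded degree.

**Theorem 3.** [4, 22] *For every $\eta>0$ there are $q$ and $\Delta$ such that the following cases are NP-hard to distinguish for Label Cover with $q$ labels and maximum degree at most $\Delta$: some labelling satisfies all edges, or no labelling satisfies more than $\eta|E(H)|$ edges.*

A *band surface* $\Sigma$ consists of finitely many disjoint closed discs and finitely many rectangles, called *bands*. The two short sides of each band are glued to boundary arcs of the discs, possibly with a twist, and all these arcs are disjoint. The surface need not be connected or orientable. Its *skeleton* is the multigraph with a vertex for each disc and an edge for each band. We use two standard facts.

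**Lemma 1.** *A simple bipartite graph with $p$ vertices that embeds in a band surface with $b$ bands has at most $2p+4b$ edges.*

Indeed, place the discs on a sphere and lead each band over its own, possibly twisted, handle. The resulting closed surface has Euler genus $2b$, and the bound follows from Euler's formula (see [21]).

The surface $\Sigma$ deformation retracts onto its skeleton. Hence $H_1(\Sigma;\mathbb Z_2)$ is the space of edge sets of the skeleton in which all degrees are even. If a closed curve $C$ uses bands only by traversing them from end to end, then its class $[C]$ is the set of bands traversed an odd number of times.

**Lemma 2.** (Intersection form; see [5, Section VI.11]) *There is a $\mathbb Z_2$-valued bilinear form on $H_1(\Sigma;\mathbb Z_2)$ with the following property. If closed curves $C,C'$ in the interior of $\Sigma$ meet only in finitely many transversal crossings, then $[C]\cdot[C']$ is the parity of the number of crossings. In particular, $[C]\cdot[C']=0$ if the curves are disjoint.*

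### 2.3 Overview

We turn a selection system into a graph. Each item becomes $m$ pairs of terminals of degree $2k$. Each option becomes a route that is wide enough for all $2km$ paths of these pairs. Routes of conflicting options cross in a wall. A solution of the system then gives $2k$ forests in which every terminal is a leaf.

In a packing of more than $k$ forests, the average degree of a terminal in a forest is less than 2. So either the forests branch often at non-terminals, or they have many components. Euler's formula limits the branching, because the graph lies on a surface that does not depend on $m$. Planarity plays a similar role in [1].

Each component contains a path joining a terminal to its own partner, and this is where we use the fact that there are many groups. Most of these paths are short, and we decode the short paths into a large selection with few conflicts.

The division into short and long paths in a structure of large girth follows Andrews and Zhang [3]. Non-crossing constraints were used to prove hardness of routing by Chuzhoy, Kim and Nimavat [8]. In our setting even a short path need not follow one route. It can turn at a crossing, wind around the routes of other items, and cross other paths at terminals. We therefore decode its homology class.

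Section 3 describes the graph and its properties. Section 4 deduces the main results from a hardness theorem for selection systems (Theorem 5), which is proved in Section 5.

## 3 Structural results

Throughout this section, $k$ and $m$ are positive integers and $\Pi$ is a selection system whose item graph $M$ has maximum degree at most $D$. Put
$$w:=2km,\qquad h:=q+D+1.$$

### 3.1 Construction of G

The graph is assembled from *boxes*. A *gate* of a box is a sequence of $w$ consecutive ports on one side of its wall, numbered $1,\dots,w$.

A *crossing box* is a wall with $w$ columns and $w$ rows. Each of its four sides is a gate, numbered by rows or by columns.

An *end box* consists of a wall with $qw$ columns and $w$ rows, together with $m$ terminals. The $j$-th terminal is adjacent to the west ports of rows $2k(j-1)+1,\dots,2kj$. There are $q$ gates on the north side: port $y$ of gate $a$ is the north port of column $aw+1-y$.

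For each $a$ there are $w$ vertex-disjoint paths in this wall, the $y$-th of which joins the west port of row $y$ to port $y$ of gate $a$. It follows row $y$ as far as column $aw+1-y$ and then goes up that column. These paths are disjoint because rows are used only on one side of the diagonal $x+y=aw+1$, and columns only on the other.

The instance $(G,\mathcal S)$ is built as follows.

1. For each item $i$ take two end boxes $A_i$ and $B_i$, with terminals $s_{i,1},\dots,s_{i,m}$ and $t_{i,1},\dots,t_{i,m}$. The groups are the pairs $\{s_{i,j},t_{i,j}\}$.
2. For each conflict $f$ take a crossing box $X_f$. Assign its west and east gates to one option of $f$, and its south and north gates to the other.
3. Let $o$ be the $a$-th option of item $i$, and let $f_1,\dots,f_r$ be the conflicts containing $o$, in any order. Join consecutive boxes of the sequence $A_i,X_{f_1},\dots,X_{f_r},B_i$ by *cables*. A cable consists of $w$ edges joining the equally numbered ports of two gates. We use gate $a$ of $A_i$, gate $a$ of $B_i$, and the gates assigned to $o$ in the crossing boxes, each exactly once.

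The $r+1$ cables of step 3 form the *route* of $o$, and they *belong to* item $i$. The one attached to $A_i$ is the *first cable* of $o$.

The graph $G$ is simple and has $O((q+D)w^2n)$ vertices. There are $|T|=2mn$ terminals, each of degree $2k$, and no two are adjacent. All other degrees are at most 3. As there are at most $Dn/2$ conflicts, there are at most $(q+D)n$ cables.

**Lemma 3.** *Every group is $2k$-edge-connected. If $\Pi$ is solvable, then $\nu=2k$.*

*Proof.* Let $o$ be an option of item $i$. Combine the cables of its route, the rows or the columns of its crossing boxes, and the paths in $A_i$ and $B_i$ described above. With the edges at the terminals, this gives $w$ internally disjoint paths, $2k$ for each pair $\{s_{i,j},t_{i,j}\}$. This proves the first claim.

In a selection of size $n$ that spans no conflict, no two routes share a box. For each $c\in[2k]$, the $c$-th paths of all the pairs then form an $\mathcal S$-forest, and these forests are edge-disjoint. Since terminals have degree $2k$, we get $\nu=2k$. ∎

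### 3.2 The surface

Draw each box in its own disc. In an end box, place the terminals on a vertical line to the west of the wall, so that the part of the disc west of this line is empty.

For each cable, attach a band at its two gates, twisted if necessary so that its $w$ edges run side by side. For each item $i$, also attach a *return band* joining the empty parts of the discs of $A_i$ and $B_i$. It belongs to $i$ and carries no edges.

This embeds $G$ in a band surface $\Sigma$ with at most $hn$ bands.

### 3.3 A large packing has many trees

Consider a packing of edge-disjoint $\mathcal S$-forests. We always take each forest to be minimal, so that it has no isolated vertex and all its leaves are terminals. A non-terminal of a forest then has degree at least 2 in that forest. Hence:

$$\text{every non-terminal of } G \text{ lies in at most one forest of the packing.}\tag{1}$$

The components of the forests are the *trees* of the packing.

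**Lemma 4.** *A packing of $k+e$ forests, where $e\ge1$, has at least $emn-2(h+1)n$ trees.*

*Proof.* Let $\tau$ be the number of trees. Cut every tree at its terminals. This partitions its edges into *pieces*, which are subtrees whose terminals are exactly their leaves. Let $\ell(Y)$ be the number of leaves of a piece $Y$. The sums below run over the pieces of all the forests.

Each leaf of a piece uses its own edge at a terminal, so $\sum\ell(Y)\le 2k|T|$. A tree with $p$ terminals contributes $p-1$ to $\sum(\ell(Y)-1)$, so this sum equals $(k+e)|T|-\tau$. Therefore
$$\sum(\ell(Y)-2)=2\sum(\ell(Y)-1)-\sum\ell(Y)\ \ge\ 2e|T|-2\tau.\tag{2}$$

The non-terminals of a piece induce a nonempty subtree, and by (1) these subtrees are vertex-disjoint. In the union of the forests, contract each of them to a vertex. Then add a vertex in the empty part of each end disc, and join it to the $m$ terminals of that disc.

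The result is a simple bipartite graph embedded in $\Sigma$, with $T$ as one side. If there are $N$ pieces, it has $|T|+N+2n$ vertices and $\sum\ell(Y)+|T|$ edges. Lemma 1 gives
$$\sum(\ell(Y)-2)\le |T|+4n+4hn.\tag{3}$$
By (2), (3) and $|T|=2mn$, we have $\tau\ge(2e-1)mn-2(h+1)n$. The lemma follows since $2e-1\ge e$. ∎

### 3.4 Decoding a path

A *path of item $i$* is a path in $G$ from $s_{i,j}$ to $t_{i,j}$ for some $j$. It may pass through other terminals. For such a path $P$ we define:

- $I(P)$, the set of items that have a cable containing an edge of $P$;
- $O(P)$, the set of options whose first cable contains an odd number of edges of $P$;
- $C(P)$, the closed curve that follows $P$ and then returns to $s_{i,j}$ through the empty part of the disc of $B_i$, the return band of $i$, and the empty part of the disc of $A_i$.

The set $I(P)$ contains $i$ and the item of every option in $O(P)$. Two cables used consecutively by $P$ are attached to a common box, so their items are equal or adjacent in $M$. Hence the induced subgraph $M[I(P)]$ is connected.

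For an option $o$, let $z_o\in H_1(\Sigma;\mathbb Z_2)$ consist of the bands of the route of $o$ and the return band of its item. We represent $z_o$ by a curve along these bands that goes straight across each crossing disc. The curves of two options of different items visit a common disc only if the options are in conflict, and then they cross exactly once. So for options $o,o'$ of different items,
$$z_o\cdot z_{o'}=1\quad\text{if and only if}\quad\{o,o'\}\text{ is a conflict.}\tag{4}$$

**Lemma 5.** *Let $P$ be a path of item $i$ such that $M[I(P)]$ is a tree. Then $[C(P)]=\sum_{o\in O(P)}z_o$, and $O(P)$ contains an option of $i$.*

*Proof.* Let $Z=[C(P)]$, a set of bands with even degree at every box. Call a conflict $f=\{o,o'\}$ *broken* if $Z$ contains exactly one of the two bands of $o$ at $X_f$. By the parity at $X_f$, this happens exactly when $Z$ contains exactly one of the two bands of $o'$ there. In particular, both items of a broken conflict lie in $I(P)$.

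Fix an item $j$, and count the ends of those bands in $Z$ that belong to $j$. The total is even. The numbers at $A_j$ and at $B_j$ are even, because all bands at these boxes belong to $j$. For a conflict $f$ incident with $j$, the number at $X_f$ is odd exactly when $f$ is broken. So every item is incident with an even number of broken conflicts. Since all broken conflicts are edges of the tree $M[I(P)]$, there are none.

It follows that the route of an option $o$ is contained in $Z$ if $o\in O(P)$, and is disjoint from $Z$ otherwise. By the parity at $A_j$, the return band of $j$ is in $Z$ exactly when $O(P)$ contains an odd number of options of $j$. This proves the formula. The second claim follows because the return band of $i$ is in $Z$. ∎

**Lemma 6.** *Let $P,P'$ be paths of different items such that $M[I(P)]$ and $M[I(P')]$ are trees. Suppose that no item has both an option in $O(P)$ and an option in $O(P')$, and that exactly one conflict joins $O(P)$ to $O(P')$. Then $P$ and $P'$ have a common vertex.*

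*Proof.* By Lemma 5, bilinearity and (4), we have $[C(P)]\cdot[C(P')]=1$. So the two curves meet, by Lemma 2. The arc that closes $P$ meets $G$ only in the ends of $P$, and likewise for $P'$. The two closing arcs are disjoint, as they lie in discs and bands of different items. Hence $P$ and $P'$ meet in the embedding, which means that they share a vertex. ∎

## 4 Proof of the main theorem

We prove a stronger statement, in which $k$ may grow with the input.

**Theorem 4.** *For every fixed $\delta\in(0,1]$ there is an algorithm that takes a 3SAT formula $\varphi$ and an integer $k\ge1$, runs in time polynomial in $|\varphi|$ and $k$, and outputs an instance $(G,\mathcal S)$ such that:*

1. *the instance satisfies the restrictions of Theorem 1, and $|V(G)|\le k^2|\varphi|^{O(1)}$;*
2. *if $\varphi$ is satisfiable, then $\nu=2k$;*
3. *if $\varphi$ is unsatisfiable, then $\nu<(1+\delta)k$.*

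Theorem 1 is the case $\delta=1/k$.

For Theorem 2, choose $\delta$ with $2/\rho\ge1+2\delta$. Let $k$ be a sufficiently large fixed power of $|\varphi|$. Since $\theta<1/2$, we then have $|V(G)|^\theta=o(k)$. On every large satisfiable formula, an algorithm as in Theorem 2 would find at least $(1+2\delta)k-o(k)\ge(1+\delta)k$ forests. It would therefore decide 3SAT.

### 4.1 The selection theorem

We reduce from the following problem. The order of the quantifiers matters: $d$ may depend on $q$, and $g$ may depend on $D$.

**Theorem 5.** *For every $\varepsilon\in(0,1)$ there is $q$ such that for every $d\ge1$ there is $D$ such that the following holds for every $g$. It is NP-hard to distinguish solvable selection systems from $(\varepsilon,d)$-blocked ones, among systems with $q$ options per item whose item graph has maximum degree at most $D$ and no cycle of length at most $g$.*

### 4.2 Proof of Theorem 4

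We choose constants, depending only on $\delta$, in the following order.

- Put $L:=\lceil32/\delta\rceil$ and $\varepsilon:=\delta/8$, and take $q$ from Theorem 5.
- Put $d:=Lq$, and take $D$ from Theorem 5.
- Put $h:=q+D+1$, $g:=2Lh$ and $m:=\lceil5(LD+h+1)/\delta\rceil$.

Apply the reduction of Theorem 5 to $\varphi$ to obtain $\Pi$, and construct $(G,\mathcal S)$ as in Section 3.1. Properties 1 and 2 follow from the construction and Lemma 3.

To prove property 3, let $\Pi$ be $(\varepsilon,d)$-blocked, and suppose that $\nu\ge(1+\delta)k$. Take a packing of exactly $k+\lceil\delta k\rceil$ forests. This number is at most $2k$.

Every tree of the packing contains a terminal, and hence a whole group. From each tree choose one path that joins the two terminals of a group, and let $\mathcal P$ be the family of chosen paths. By Lemma 4,
$$|\mathcal P|\ge\delta kmn-2(h+1)n.\tag{5}$$
The paths in $\mathcal P$ are edge-disjoint, and those from the same forest are vertex-disjoint. By (1), two of them can meet only in terminals. Each terminal lies on at most $2k$ of them, and each item has at most $2km$ of them.

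Call a path of $\mathcal P$ *short* if it contains

- at most $L$ terminals,
- at most $Lq$ edges of first cables, and
- at most $Lh$ edges of cables.

Summed over $\mathcal P$, these three quantities are at most $4kmn$, $2kmqn$ and $2kmhn$, respectively. So the number of paths that are not short is at most
$$\frac{4kmn}{L}+\frac{2kmn}{L}+\frac{2kmn}{L}\le\frac{\delta kmn}{4}.\tag{6}$$
A short path $P$ meets at most $2kL$ paths of $\mathcal P$, and it satisfies $|O(P)|\le Lq$ and $|I(P)|\le Lh$. Since $M$ has no cycle of length at most $2Lh$, the graph $M[I(P)]$ is a tree.

Call an item *rich* if it has more than $2kLD$ short paths.

**Lemma 7.** *There are fewer than $\varepsilon n$ rich items.*

*Proof.* Suppose not. Go through the rich items in any order. For each such item $i$, choose a short path $P_i$ of $i$ that is vertex-disjoint from the paths already chosen for its neighbours in $M$. This is possible, because each of the at most $D$ neighbours excludes at most $2kL$ paths.

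By Lemma 5, we can choose an option $o_i\in O(P_i)$ of each rich item $i$. These options form a selection of size at least $\varepsilon n$. It therefore spans more than $dn=Lqn$ conflicts.

For every rich item $i$ and every option in $O(P_i)$ of an item $j\ne i$, *mark* the first edge of the path from $i$ to $j$ in the tree $M[I(P_i)]$. At most $Lqn$ edges are marked in total. So the selection spans an unmarked conflict $f=\{o_i,o_{i'}\}$.

The set $I(P_i)\cup I(P_{i'})$ has at most $2Lh=g$ items and induces a connected subgraph $R$ of $M$. Hence $R$ is a tree. Let $R_i$ and $R_{i'}$ be the components of $R-f$ containing $i$ and $i'$.

If an option in $O(P_i)$ had its item $j$ in $R_{i'}$, then the path from $i$ to $j$ in $M[I(P_i)]\subseteq R$ would start with $f$, and $f$ would be marked. So all options in $O(P_i)$ have their items in $R_i$. Likewise, all options in $O(P_{i'})$ have their items in $R_{i'}$.

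As $R$ is an induced subgraph, $f$ is the only edge of $M$ between $R_i$ and $R_{i'}$. Thus exactly one conflict, namely $f$, joins $O(P_i)$ to $O(P_{i'})$. By Lemma 6, the paths $P_i$ and $P_{i'}$ have a common vertex. This contradicts their choice, since $i$ and $i'$ are neighbours. ∎

By Lemma 7, the rich items have at most $\varepsilon n\cdot2km=\delta kmn/4$ paths. The other items have at most $2kLDn$ short paths in total. Together with (5) and (6), this gives
$$\delta kmn-2(h+1)n\ \le\ |\mathcal P|\ \le\ \frac{\delta kmn}{2}+2kLDn.$$
Hence $\delta m\le4(LD+h+1)$, contrary to the choice of $m$. This proves Theorem 4. ∎

## 5 Proof of the selection theorem

We first convert Label Cover into a selection system, in the manner of [12]. We then replace each item by many copies, and each conflict by a sparse expanding graph between the copies. This is a quantitative form of the standard way to give a constraint satisfaction problem large girth [10, 18]. Since the degrees are bounded, one gadget of constant size is enough.

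### 5.1 A gadget of large girth

**Lemma 8.** *For every positive integer $c$ and all $\alpha,\beta>0$ there is $D$ such that the following holds for every $g$. There are $N\ge1$ and relations $\Gamma_1,\dots,\Gamma_c\subseteq[N]\times[N]$ such that:*

1. *the multigraph $\Gamma$ on $[N]$, with one edge $xy$ for each triple $(t,x,y)$ with $(x,y)\in\Gamma_t$, has maximum degree at most $D$ and no cycle of length at most $g$;*
2. *$|\Gamma_t\cap(Y\times Y')|\ge\alpha N$ for all $t$ and all $Y,Y'\subseteq[N]$ of size at least $\beta N$.*

*Proof.* We may assume that $g\ge2$. Put
$$\kappa:=(2\alpha+16)/\beta^2,\qquad\lambda:=2c\kappa,\qquad D:=\lceil4(\lambda^2+\lambda)\rceil.$$
Let $N$ be large, and choose each triple $(t,x,y)$ independently with probability $\kappa/N$.

For fixed $t,Y,Y'$ as in property 2, the expected size of $\Gamma_t\cap(Y\times Y')$ is at least $(2\alpha+16)N$. By the Chernoff bound, the size is less than $(\alpha+8)N$ with probability at most $\exp(-2N)$. There are at most $c4^N$ choices of $t,Y,Y'$. So, with probability tending to 1, all these sizes are at least $(\alpha+8)N$.

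The number $\xi$ of edges at a given vertex is binomial with mean at most $\lambda$, so $\mathbb E[\xi^2]\le\lambda^2+\lambda$. Call a vertex *heavy* if more than $D$ edges are incident with it. The expected number of edges at heavy vertices is at most $N\,\mathbb E[\xi^2]/D\le N/4$.

The expected number of cycles of length at most $g$ is at most $\sum_{r=1}^g N^r(2c)^r(\kappa/N)^r=\sum_{r=1}^g\lambda^r$. This is at most $N/4$ for large $N$.

By Markov's inequality, with probability at least $1/2$ there are at most $N$ edges at heavy vertices and at most $N$ cycles of length at most $g$. Fix an outcome in which this holds and all the sizes above are at least $(\alpha+8)N$. Delete the edges at heavy vertices and one edge of each such cycle. At most $2N$ edges are deleted, so both properties hold. ∎

### 5.2 Construction of the selection system

Given $\varepsilon$, take $q$ and $\Delta$ from Theorem 3 with $\eta=\varepsilon/4$. From a Label Cover instance $H$, define a system $\Pi_0$ whose $n_0$ items are the edges of $H$.

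Let $e$ be an edge with left end $u$ and right end $v$. Its $a$-th option *proposes* the label $a$ for $u$ and the label $\pi_e(a)$ for $v$. Two options of different edges are in conflict if they propose different labels for a common end.

If some labelling satisfies all edges, then $\Pi_0$ is solvable. Conversely, a selection that spans no conflict gives a labelling that satisfies all its edges. So in the second case of Theorem 3,
$$\text{every selection of }\Pi_0\text{ that spans no conflict has size at most }\varepsilon n_0/4.\tag{7}$$

The item graph of $\Pi_0$ has maximum degree at most $2\Delta q^2$. Colour the conflicts greedily with $c:=4\Delta q^2$ colours, so that conflicts at a common item get different colours.

Given $d$, apply Lemma 8 with this $c$, with $\alpha:=9d/\varepsilon$ and with $\beta:=\varepsilon/(2q)$. This determines $D$. Given $g$, the lemma provides $N$ and $\Gamma_1,\dots,\Gamma_c$. They do not depend on $H$, so they are a fixed part of the reduction.

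The system $\Pi$ has the $n=n_0N$ items $(i,x)$, where $i$ is an item of $\Pi_0$ and $x\in[N]$. The options of $(i,x)$ are the pairs $(o,x)$, where $o$ is an option of $i$. Write each conflict of $\Pi_0$ as an ordered pair $(o,o')$, in either order. If its colour is $t$, then $\Pi$ has the conflicts
$$\{(o,x),(o',y)\}\qquad\text{for all }(x,y)\in\Gamma_t.$$
This construction takes polynomial time.

### 5.3 Degree and girth

Map the item $(i,x)$ to the vertex $x$ of $\Gamma$, and map the conflict displayed above to the edge $(t,x,y)$.

Two distinct conflicts at $(i,x)$ have distinct images. Indeed, if they come from different conflicts of $\Pi_0$, then their colours differ. If they come from the same conflict, then they come from different pairs in $\Gamma_t$.

It follows that the item graph of $\Pi$ has maximum degree at most $D$. It also follows that a cycle of length $r$ maps to a closed walk of length $r$ in which consecutive edges are distinct. The edges of such a walk contain a cycle of $\Gamma$, so $r>g$.

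### 5.4 The two cases

If $\Pi_0$ is solvable, then choosing the same option in all copies of each item shows that $\Pi$ is solvable.

Now assume (7), and let $\sigma$ be a selection of $\Pi$ of size at least $\varepsilon n$. Call an item $i$ of $\Pi_0$ *dense* if at least $\varepsilon N/2$ of its copies have an option in $\sigma$. The other items account for at most $\varepsilon n/2$ elements of $\sigma$, so there are at least $\varepsilon n_0/2$ dense items. Each dense item $i$ has an option $o_i$ for which
$$Y_i:=\{x:(o_i,x)\in\sigma\}$$
has size at least $\varepsilon N/(2q)=\beta N$.

Take a maximal family of disjoint conflicts among the options $o_i$. The options that it does not cover span no conflict, so by (7) there are at most $\varepsilon n_0/4$ of them. Hence the family has at least $\varepsilon n_0/8$ conflicts.

A conflict $(o_i,o_{i'})$ of colour $t$ in the family gives $|\Gamma_t\cap(Y_i\times Y_{i'})|\ge\alpha N$ conflicts spanned by $\sigma$. In total, $\sigma$ spans at least $\varepsilon\alpha n/8>dn$ conflicts. So $\Pi$ is $(\varepsilon,d)$-blocked, and Theorem 5 is proved. ∎

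## 6 Concluding Remarks

Unit capacities are a special case, so our lower bounds also hold for the capacitated problem discussed in [19].

A matching algorithm cannot be obtained just by lowering the constant in the extension theorem [19, Theorem 5]. That theorem concerns a $Qk$-edge-connected set $S$, a vertex $v\in S$ of degree $Qk$, and disjoint sets $E_1,\dots,E_k$ of at least two edges at $v$. It gives edge-disjoint subgraphs $H_i\supseteq E_i$ such that each $H_i-v$ is connected and contains $S-v$. The following example shows that this conclusion can fail when $Qk$ is replaced by $3k-3$. Like the examples in [9, 23], where the sets $E_i$ may be smaller, it uses edges at $v$ to reserve vertices of degree 3.

Let $k$ be a multiple of 3 and let $S=\{v,a,b,c\}$. For each triple in $S$, add $k-1$ vertices adjacent to exactly that triple. A cut separating $S$ splits at least three triples, so $S$ is $(3k-3)$-edge-connected. The edges at $v$ are of three types, one for each triple containing $v$. Divide each type into $k/3$ sets $E_i$ of size at least 2.

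A vertex of degree 3 can have two edges in at most one subgraph. A neighbour of $v$ along $E_i$ has two edges in $H_i$, and all these neighbours miss the same one of $a,b,c$. So every $H_i$ needs two edges at its own vertex of type $\{a,b,c\}$, and there are only $k-1$ of those.

Our proof uses vertices of degree 3 to prevent crossings, and it uses many groups to prescribe which terminals a path must join. We do not know whether either is necessary. The Eulerian case is of particular interest, because $\lfloor\nu/2\rfloor$ forests can already be found there [6].

**Question 1.** Is there a constant $\rho<2$ such that $\nu/\rho-O(1)$ edge-disjoint $\mathcal S$-forests can be found in polynomial time when $G$ is Eulerian? Is there one when there is only one group?
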